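\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\Res}{\mathcal{R}}
\newcommand{\Hos}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\avg}{\operatorname{AvgRank}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\CAexp}{\textnormal{\textsc{Min-Avg}$_{\mathrm{exp}}$~HR}}
\newcommand{\CAexpOpt}{\textnormal{\textsc{Min-Avg}$_{\mathrm{exp}}$~HR~\textsc{opt}}}
\newcommand{\VC}{\textsc{Vertex Cover}}
\newcommand{\boxed}{}
\renewcommand{\boxed}[1]{\begin{center}\fbox{\begin{minipage}{0.93\linewidth}#1\end{minipage}}\end{center}}

\title{A Short Proof of the Hardness of Capacity Expansion\\ in the Many-to-one Stable Matching}
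\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the capacity expansion problem, a planner distributes a budget of extra spots among hospitals in order to minimize the residents' average rank in a stable matching. Bobbio, Carvalho, Lodi and Torrico showed that, with $n$ residents, the problem is NP-complete and cannot be approximated within a factor of $(n/2)^{(1-\varepsilon)/2}$ unless P=NP.

We give a short proof of their theorem by one direct reduction from Vertex Cover. The proof uses no ties, no intermediate matching problem and no structural result on stable matchings. It also yields the larger factor $n^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1]$. As in the original theorem, preferences are strict and complete, and a hospital may start with capacity zero. The result holds even if every initial capacity is zero or one and all hospitals share one preference list.
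\end{abstract}

\section{Introduction}\label{sec:introduction}

School admissions and residency programs are commonly modeled by the many-to-one stable matching problem (HR) of Gale and Shapley~\cite{GS62}. Residents and hospitals rank each other, and each hospital has a number of spots. When these numbers are fixed, the best stable matching for the residents can be found in polynomial time. A planner who can fund additional spots faces a further question:
\begin{quote}
\it Where should $B$ new spots be placed so that the residents' average rank in a stable matching is as small as possible?
\end{quote}
The main theorem of Bobbio, Carvalho, Lodi and Torrico~\cite[Theorem~3.1]{BCLT22} states that this question is hard to answer, even approximately. In this work, we derive that theorem from a covering argument that takes about a page.

\subsection{Related Work}\label{sec:related}

Capacity expansion was proposed in~\cite{BCLRT}, where it is solved by mathematical programming and heuristics. The hardness proof in~\cite{BCLT22} has three stages. It starts from the NP-hardness of maximum stable matching with ties and incomplete lists~\cite{MIIMM02}. It then derives the inapproximability of the average rank under ties. Finally, it simulates each tie by a gadget, called a village, and analyzes how spots can move within and between villages.

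Reductions from covering problems are known for other objectives. Gajulapalli, Liu and Vazirani~\cite{GLV19} reduce from Set Cover in a two-round school choice model. Limaye and Nasre~\cite{LN21} do so for the minimum cost of an envy-free matching that assigns every agent; see also~\cite{BLNR25}. In their reduction, each set has an agent who must leave a fallback program before the program of that set can admit an element, and the budget is the number of elements plus the size of the cover. Our guards and our budget are taken from this scheme.

The closest work on the rank objective is by Chen and Cs\'aji~\cite{CC23}. They show that the number of extra spots needed for a stable matching to assign everyone is NP-hard to approximate within any constant. They also remark that their hardness results transfer to the average rank by adding dummy students and badly ranked schools. The remark does not spell out the construction or name a factor for the rank objective.

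Lastly, our two devices for creating a gap are familiar. Padding rankings with dummy alternatives is used in hardness proofs for Chamberlin--Courant elections~\cite{BSU13,SFS15}, and amplification by copying is used in~\cite{MIIMM02,BCLT22}.

\subsection{Contributions and Organization}

Our contribution is the observation that the padding can be made part of the covering instance. We enlarge each edge of a graph with many private points, and we guard these points exactly like vertices. The enlargement does not change the size of a minimum cover, but it makes an uncovered edge very expensive. As a result, one construction gives both NP-hardness and the approximation gap. Stability is invoked only to see that every resident is assigned and to exhibit one blocking pair. The only result that the proof imports is the NP-completeness of \VC.

Section~\ref{sec:preliminaries} defines the problem. Section~\ref{sec:expansion} proves Theorem~\ref{thm:main}, which contains \cite[Theorem~3.1]{BCLT22} and raises its factor from $(n/2)^{(1-\varepsilon)/2}$ to $n^{1-\varepsilon}$ in the same model. Section~\ref{sec:conclusions} concludes.

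\section{Preliminaries and Problem Definition}\label{sec:preliminaries}

We use the model of~\cite{BCLT22}. An HR instance $\Gamma=\langle\Res,\Hos,\succ,\bc\rangle$ has $n$ residents $\Res$, hospitals $\Hos$, and capacities $\bc\in\ZZ_+^{\Hos}$ with $\sum_j c_j\ge n$. Zero capacities are allowed. Every agent ranks the whole opposite side strictly, and $\rank_i(j)$ is the position of hospital $j$ for resident $i$, starting from~$1$.

A \emph{matching} $M$ assigns each resident $i$ to at most one hospital $M(i)$, so that the set $M(j)$ of residents at hospital $j$ has size at most $c_j$. A pair $(i,j)$ \emph{blocks} $M$ if both of the following hold:
\begin{enumerate}
\item $i$ is unassigned or prefers $j$ to $M(i)$;
\item $|M(j)|<c_j$, or $j$ prefers $i$ to some member of $M(j)$.
\end{enumerate}
A matching with no blocking pair is \emph{stable}. Two facts follow at once. A hospital of capacity zero belongs to no blocking pair. Also, a stable matching assigns every resident: otherwise, since $\sum_j c_j\ge n$, some hospital has a vacant spot and blocks with an unassigned resident.

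\paragraph{Notation}
Preference lists are written from best to worst. A set inside a list stands for its members in a fixed arbitrary order, and ``\ldots'' stands for all agents not yet listed, also in a fixed arbitrary order.

\subsection{Problem Definition}

As in~\cite{BCLT22}, the objective is left unnormalized:
\[
\avg(M):=\sum_{(i,j)\in M}\rank_i(j).
\]
For $\bt\in\ZZ_+^{\Hos}$, let $\Gamma_{\bt}$ be the instance $\Gamma$ with capacities $\bc+\bt$. Given a budget $B$, we call $(\bt,M)$ a \emph{solution} if $\sum_j t_j\le B$ and $M$ is a stable matching of $\Gamma_{\bt}$. Its \emph{cost} is $\avg(M)$.

\begin{problem}[\CAexp]\label{prob:exp}\mbox{}
\boxed{\textnormal{\textsc{instance}}: An HR instance $\Gamma$, a budget $B\in\ZZ_+$ and a target $K\in\ZZ_+$.\\
\textnormal{\textsc{question}}: Does some solution have cost at most $K$?}
\end{problem}

The optimization version, \CAexpOpt, asks for a solution of minimum cost.

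\section{The Capacity Expansion Problem}\label{sec:expansion}

\begin{theorem}\label{thm:main}
{\CAexp} is NP-complete. For every fixed $\varepsilon\in(0,1]$, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates {\CAexpOpt} within a factor of $n^{1-\varepsilon}$, where $n$ is the number of residents. Both statements hold even if all initial capacities lie in $\{0,1\}$ and all hospitals have the same preference list.
\end{theorem}

Since $(n/2)^{(1-\varepsilon)/2}\le n^{1-\varepsilon}$ for $\varepsilon\le1$, this implies \cite[Theorem~3.1]{BCLT22}. For $\varepsilon>1$ and $n>2$, the factor in that theorem is below $1$ and there is nothing to prove.

\paragraph{Why plain padding fails}
To make a resident's fallback expensive, it is natural to list many empty hospitals before it. However, the planner can then place one spot at the first of these hospitals and avoid the penalty. We therefore give each hospital near the top of the list a \emph{guard}, a resident who must be admitted there before anyone else is. Opening such a hospital consumes one additional spot, and the budget will pay for only $k$ guards.

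\subsection{Design of the Instance}\label{sec:design}

In \VC, we are given a graph $G=(V,E)$ and an integer $k\geq 0$, and we ask whether some set of at most $k$ vertices meets every edge. This problem is NP-complete~\cite{Karp72}. We may assume that $m:=|E|\ge1$ and that no vertex is isolated.

Let $N\ge2$ be an integer, to be fixed in Section~\ref{sec:proof}. For each edge $e$, let $S_e$ consist of the two endpoints of $e$ and $N-2$ new points that are private to $e$. Thus $|S_e|=N$. Put $\U:=\bigcup_{e\in E}S_e$, and note that $V\subseteq\U$.

\paragraph{Hospitals and residents.}
The residents are one \emph{guard} $g_u$ for each $u\in\U$, and $N$ \emph{applicants} for each edge $e\in E$. Their number $n=|\U|+mN$ satisfies
\begin{equation}\label{eq:size}
N\le n\le 2mN.
\end{equation}
The hospitals are the points of $\U$, a set $\Z$ of size $N^2$, and a set $\X$ of size $n$. We choose a distinct hospital $x_u\in\X$ for each $u\in\U$.

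\paragraph{Capacity vector.}
The hospitals in $\X$ have capacity $1$, and all others have capacity $0$. The total capacity is therefore $n$.

\paragraph{Preference lists.}
All hospitals use one list, in which the guards precede the applicants. The residents' lists are
\begin{align*}
\text{guard } g_u&:\quad u,\ x_u,\ \ldots\\
\text{applicant of } e=\{v,w\}&:\quad v,\ w,\ S_e\setminus\{v,w\},\ \Z,\ \ldots
\end{align*}
In particular, an applicant of $e$ has $S_e$ in her first $N$ positions, and she gives rank greater than $N^2$ to every hospital in $\X$.

\paragraph{Target value and budget.}
We set $K:=2n$ and $B:=mN+k$.

\subsection{Useful Lemmata}

\begin{lemma}\label{lem:yes}
If $G$ has a vertex cover of size at most $k$, then some solution has cost at most $2n$.
\end{lemma}

\begin{proof}
Let $C$ be such a cover. Define $M$ by sending each applicant of $e$ to her preferred endpoint of $e$ in $C$, and each guard $g_u$ to $u$ if $u\in C$ and to $x_u$ otherwise. Set $t_u:=|M(u)|$ for $u\in C$, and $t_j:=0$ for all other hospitals. Then $M$ is a matching of $\Gamma_{\bt}$, and $\sum_j t_j=mN+|C|\le B$.

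Every resident receives her first or second choice, so the cost is at most $2n$. If she receives her second choice, then her first choice lies in $\U\setminus C$ and has capacity zero in $\Gamma_{\bt}$. Hence $M$ is stable.
\end{proof}

\begin{lemma}\label{lem:no}
If some solution has cost at most $N^2$, then $G$ has a vertex cover of size at most $k$.
\end{lemma}

\begin{proof}
Let $(\bt,M)$ be such a solution, and let $C:=\{u\in\U: M(g_u)=u\}$. Recall that $M$ assigns every resident.

First, $|C|\le k$. No applicant is assigned to $\X$, because her rank alone would exceed $N^2$. So the $mN$ applicants and the guards $g_u$ with $u\in C$ are all assigned outside $\X$, where every spot is an extra spot. Hence $mN+|C|\le B=mN+k$.

Second, $C$ meets every $S_e$. The ranks of the $N$ applicants of $e$ sum to at most $N^2$, so one of them has rank at most $N$. She is therefore assigned to some $u\in S_e$. Hospital $u$ prefers $g_u$ to her, and $u$ is the first choice of $g_u$. Since $(g_u,u)$ does not block $M$, we have $M(g_u)=u$, that is, $u\in C$.

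Replacing each private point in $C$ by an endpoint of its edge now gives a vertex cover of size at most $k$.
\end{proof}

\subsection{{\CAexp} is NP-complete and Hard to Approximate}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem is in NP, since a pair $(\bt,M)$ within the budget has polynomial size, and its stability and cost can be checked in polynomial time.

Fix $\varepsilon\in(0,1]$ and take $N:=(8m^2)^{\lceil1/\varepsilon\rceil}$. The instance of Section~\ref{sec:design} can then be built in polynomial time, and it satisfies the restrictions in the theorem. By~\eqref{eq:size} and $N^{\varepsilon}\ge 8m^2$,
\[
2n\ \le\ 2n\cdot n^{1-\varepsilon}\ =\ \frac{2n^2}{n^{\varepsilon}}\ \le\ \frac{8m^2N^2}{N^{\varepsilon}}\ \le\ N^2 .
\]
If $G$ has a vertex cover of size at most $k$, the minimum cost is at most $2n$ by Lemma~\ref{lem:yes}. Otherwise, every solution costs more than $N^2$ by Lemma~\ref{lem:no}. Hence Problem~\ref{prob:exp} with $K=2n$ is NP-hard. Moreover, an $n^{1-\varepsilon}$-approximation algorithm returns a solution of cost at most $N^2$ exactly in the first case, so it decides \VC.
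\end{proof}

\section{Conclusions}\label{sec:conclusions}

The hardness of capacity expansion follows from a single covering reduction, once the hospitals used as padding are guarded like the others. The proof shows that it is NP-hard to distinguish instances in which some solution gives every resident one of her top two choices from instances in which every solution costs more than $2n^{2-\varepsilon}$. Like the construction in~\cite{BCLT22}, ours relies on hospitals of initial capacity zero. We do not determine the best achievable factor when these are excluded.

We have not treated the other variants studied in~\cite{BCLT22}, but one comment on capacity reduction is in order. As formulated in \cite[Problem~2]{BCLT22}, the number $B$ of spots to be removed satisfies $\sum_j c_j-B\ge n$. One can then remove $B$ spots that the resident-optimal stable matching leaves vacant, and this matching remains stable. Removing spots never improves a resident's assignment in the resident-optimal stable matching~\cite{GS85}, so this choice is optimal among those that assign everyone. A hardness result for capacity reduction, such as \cite[Theorem~4.1]{BCLT22}, therefore appears to require a different formulation.

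\end{document}
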